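# Clustering a mixture of Gaussians with unknown covariance at every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study clustering in a symmetric mixture of two Gaussians with unknown covariance and diverging signal-to-noise ratio $s$. Davis, Díaz and Wang proved that a Max-Cut program is optimal when the sample size $n$ and the dimension $d$ satisfy $n\gg d\log n$. We determine the statistical limits for all $n>d$ and show that the same program attains them. With $m=n-d$, the minimax error jumps from that of random guessing to zero at $s=e\,4^{n/m}$. Above this point the program has the minimax error exponent, and for $s\le n^{1/5}$ its risk is minimax up to a factor $1+o(1)$. We also compute the optimal probability of exact recovery up to $o(1)$, including inside the critical windows. For $m\to\infty$ its sharp threshold is $\max\{2(n/m)\log n,\ e\,4^{n/m}\}$. The lower bounds apply to all estimators and rest on an explicit, asymptotically least favorable prior.

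## 1 Introduction

Gaussian mixtures are a standard test bed for clustering. When the covariance is unknown, the same unlabeled data must reveal both the clusters and the metric in which they are separated. This paper determines how many samples that takes.

Let $\{(x_i,y_i^\star)\}_{i=1}^n\subseteq\mathbb R^d\times\{\pm1\}$ be i.i.d., with
$$\mathbb P(y_i^\star=1)=1/2,\qquad x_i\mid y_i^\star\sim N(y_i^\star\mu^\star,\Sigma^\star).\tag{1}$$
We observe $X=(x_1,\dots,x_n)^\top$, while $\mu^\star$ and $\Sigma^\star\succ0$ are unknown. The signal-to-noise ratio is $s=\mu^{\star\top}\Sigma^{\star-1}\mu^\star$. An estimate $y$ of the labels incurs the loss
$$\mathcal R(y,y^\star)=n^{-1}\min_{\sigma=\pm1}|\{i:\sigma y_i\ne y_i^\star\}|.$$

Let $H$ be the projection onto $\mathrm{Range}(X)$. Davis, Díaz and Wang [5] derived the Max-Cut program
$$\hat y\in\operatorname*{argmax}_{y\in\{\pm1\}^n}y^\top Hy\tag{2}$$
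from maximum likelihood. Their main theorem assumes $n/(d\log n)\to\infty$. It gives $\mathbb E\mathcal R(\hat y,y^\star)\le e^{-s/(2+o(1))}$ for $1\ll s\lesssim\log n$, and exact recovery for $s\ge(2+\varepsilon)\log n$. Chen and Zhang [3] attain the same exponent efficiently when $d=O(\sqrt n)$ and $\Sigma^\star$ is well conditioned.

At the other extreme, lattice methods recover the labels from $n=d+1$ samples when $s=\infty$ [6, 20]. The method of [6] also tolerates exponentially small noise when $n=2d$. These results leave a wide range uncovered.

> *For an arbitrary sample size $n>d$, how much signal does clustering require, and is the Max-Cut program still optimal?*

The answers depend on the number $m=n-d$ of samples in excess of the dimension.

- (**All-or-nothing threshold**) Below $s=e\,4^{n/m}$, no estimator beats random guessing in the minimax sense. Above it, (2) is consistent. The critical sample size is therefore $d+(2+o(1))d/\log_2s$.
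- (**Optimal error**) Above the threshold, (2) has the minimax exponent. For $s\le n^{1/5}$ we identify the minimax risk itself, up to a factor $1+o(1)$.
- (**Exact recovery**) For all $n>d$, the failure probability of (2) is minimax up to a factor $1+o(1)$. One formula gives its limit in every regime.

| Excess sample size | Threshold in $s$ for exact recovery | Transition |
|---|---|---|
| $m=n-o(n/\log n)$, from [5] | $2\log n$ | sharp |
| $m\ge(\log4+\varepsilon)\,n/\log\log n$ | $2(n/m)\log n$ | sharp |
| $1\ll m\le(\log4-\varepsilon)\,n/\log\log n$ | $e\,4^{n/m}$ | sharp |
| $m$ fixed | of order $4^{n/m}$ | coarse, with an explicit limit |

*Table 1. The last three rows follow from Corollary 2.4.*

### Additional related work

Ndaoud [13] found the sharp threshold for spherical mixtures. The quantity $q$ in (4) below is the classical expression for the error of supervised linear discriminant analysis in proportional dimension [16].

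The scale $2^{-n/m}$ is familiar from number partitioning and Gaussian vector balancing [10, 4, 19]. Kızıldağ [11] studies a planted version with $m=1$. Our second moment argument is in that tradition, and the counting of linearly dependent tuples in Appendix E follows Borgs, Chayes, Mertens and Nair [2].

The function $J/2$ below is Poltyrev's random coding exponent [14], and (E.1) is a converse of the kind used in channel coding [15]. An all-or-nothing transition is known for sparse regression [17], and a Poisson law for bit errors is known for binary linear models [9].

Passing to the triangular group and then choosing a prior is the strategy of Giri, Kiefer and Stein [8] for Hotelling's test; see also [18].

### Outline

Section 2 states the main results. Section 3 reduces arbitrary estimators to invariant ones, and Section 4 lists what remains open. The appendices contain the proofs.

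### Notation

Throughout, $n\to\infty$, $s=s_n\to\infty$, and $d=d_n$ is any sequence with $1\le d<n$. Set
$$m=n-d,\qquad \rho=m/n,\qquad \lambda=\frac{s}{e\,4^{n/m}}.$$
We write $a_n\sim b_n$ for $a_n/b_n\to1$, and $\bar\Phi$ for the standard normal upper tail. The norm $\|\cdot\|$ is Euclidean or spectral. The positive constants $c,C$ may change between lines.

## 2 The Max-Cut program at every sample size

### 2.1 Invariance and canonical form

Let $P=I-H$, $t_y=\|Py\|^2/n$ and $t=t_{y^\star}$. Program (2) minimizes $t_y$. The following lemma, proved in Appendix B, describes the law of $P$.

**Lemma 2.1 (Canonical form).** *Condition on $y^\star$.*

1. *We can write $t=\|\xi\|^2/(\|\xi\|^2+Y)$, where $\xi\sim N(0,I_m)$ and $Y$ is an independent noncentral $\chi^2_d$ variable with noncentrality $ns$.*
2. *Let $u_1,\dots,u_m$ be a uniform orthonormal frame in $(y^\star)^\perp$, independent of $(\xi,Y)$. In distribution,*
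$$P=u_0u_0^\top+\sum_{j=2}^mu_ju_j^\top,\qquad u_0=\sqrt{t/n}\,y^\star+\sqrt{1-t}\,u_1.\tag{3}$$
3. *Relative to the uniform law $\mathbb P_0$ on projections of rank $m$, $P$ has density $\ell(t)$ for a strictly decreasing function $\ell$.*

*Consequently, $\hat y$ is almost surely unique up to sign, and it minimizes the probability of failing to recover $\pm y^\star$ among all functions of $P$.*

### 2.2 Optimal clustering error

Define $R_n=\mathbb E\mathcal R(\hat y,y^\star)$ and $p_n=\mathbb P(\hat y\neq\pm y^\star)$. They depend only on $(n,d,s)$. Their minimax counterparts are
$$R_n^*=\inf_\varphi\sup_{\mu^\star,\Sigma^\star}\mathbb E\mathcal R(\varphi(X),y^\star),\qquad p_n^*=\inf_\varphi\sup_{\mu^\star,\Sigma^\star}\mathbb P(\varphi(X)\ne\pm y^\star).$$
The suprema run over parameters with signal-to-noise ratio $s$. The estimator $\varphi$ may be randomized and may depend on $s$. Let
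$$q=\bar\Phi(x_*),\quad x_*=s\sqrt{\frac{\rho}{s+1-\rho}},\qquad J(\lambda)=\begin{cases}\lambda-1-\log\lambda,&1\le\lambda\le2,\\ \log(e\lambda/4),&\lambda>2.\end{cases}\tag{4}$$

**Theorem 2.2 (Clustering error).** *Fix $\varepsilon\in(0,1)$.*

1. *If $\lambda\le1-\varepsilon$ and $\lambda^m\to0$, then $R_n^*\to1/2$.*
2. *If $\lambda\ge1+\varepsilon$ and $\lambda^m\to\infty$, then $R_n\to0$ and $\log R_n\sim\log R_n^*$. If moreover $m=o(n)$ or $s=o(n)$, then*
$$-\log R_n\sim\frac m2\min\{\log(1+s/n),\ J(\lambda)\}.$$
3. *If $\lambda\ge1+\varepsilon$ and $s\le n^{1/5}$, then $R_n\sim R_n^*\sim q$.*

The proof is in Appendix D. The conditions on $\lambda^m$ hold automatically when $m\to\infty$.

In terms of sample size, (2) is consistent when $m\ge(2+\varepsilon)d/\log_2s$, because then $\lambda\to\infty$. When $m\le(2-\varepsilon)d/\log_2s$, we have $\lambda\to0$ and no estimator beats random guessing.

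In the regime of [5], where $d\log n=o(n)$ and $s\lesssim\log n$, part 3 gives $R_n\sim\bar\Phi(\sqrt s)$. There the program attains the Bayes error together with its leading constant.

### 2.3 Optimal exact recovery

Let $F$ be the distribution function of $\mathrm{Beta}(m/2,d/2)$. With $t$ distributed as in Lemma 2.1, set
$$N(u)=2^{n-1}F(u),\qquad \Psi=\mathbb E\,e^{-N(t)}.$$

**Theorem 2.3 (Exact recovery).** *For every sequence with $1\le d<n$ and $s\to\infty$,*
$$p_n\sim p_n^*\qquad\text{and}\qquad\mathbb P(\hat y=\pm y^\star)=e^{-nq}\,\Psi+o(1).$$

**Corollary 2.4 (Thresholds).**

1. *Suppose $m\to\infty$, and let $s_*=\max\{2(n/m)\log n,\ e\,4^{n/m}\}$. For fixed $\varepsilon>0$, we have $p_n\to0$ if $s\ge(1+\varepsilon)s_*$, and $p_n^*\to1$ if $s\le(1-\varepsilon)s_*$.*
2. *If $m$ is fixed and $s/4^{n/m}\to\beta\in(0,\infty)$, then both $1-p_n$ and $1-p_n^*$ converge to*
$$\mathbb E\exp\left(-\frac{(\chi_m^2/(2\beta))^{m/2}}{2\,\Gamma(m/2+1)}\right).$$
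*For $n=d+2$, this equals $2\beta/(1+2\beta)$.*

Both results are proved in Appendix E. Informally, the two factors in Theorem 2.3 describe two ways to fail.

First, flipping a single label improves the objective with probability about $q$. These events are nearly independent, which accounts for $e^{-nq}$.

Second, a vector unrelated to $y^\star$ may fit better by chance. Given $t$, there are about $N(t)$ such vectors up to sign. Stirling's formula gives $N(u)\approx(u/t_*)^{m/2}$, where
$$t_*=\frac{\rho}{e\,4^{n/m}}=\frac{\lambda\rho}{s}.$$
Since $t\approx\rho/s$, these vectors appear when $\lambda$ drops below $1$.

## 3 Lower bounds for arbitrary estimators

Lemma 2.1 concerns estimators that see only $\mathrm{Range}(X)$. The Hunt–Stein theorem does not justify this restriction, because $GL(d)$ is not amenable for $d\geq2$. The next theorem shows that the restriction nevertheless costs asymptotically nothing.

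**Theorem 3.1 (Reduction to the range).** *Let $L\le1$ be a metric on $\{\pm1\}^n$ modulo sign. Let $\bar r$ be the smallest value of $\mathbb EL(\varphi(P),y^\star)$ over functions $\varphi$ of $P$. For an absolute constant $C$ and all large $n$ and $s$,*
$$\bar r\ \ge\ \inf_\varphi\sup_{\mu^\star,\Sigma^\star}\mathbb EL(\varphi(X),y^\star)\ \ge\ \big(1-Cs^{-1/2}-Cn^{-1/2}\big)\bar r-4e^{-2s}.$$

Write $\bar R_n$ for $\bar r$ when $L=\mathcal R$. Let $\pi_k=\mathbb P(t_y\le t)$, where $y$ is obtained from $y^\star$ by flipping $k$ given coordinates.

**Corollary 3.2.** *We have $\bar R_n\ge(1-o(1))\pi_1$, $R_n^*\sim\bar R_n$ and $p_n^*\sim p_n$.*

Both results are proved in Appendix F, which uses only Lemma 2.1.

## 4 Discussions

The Max-Cut program stays optimal down to $n=d+1$. For small $n-d$, its limits are set by vectors unrelated to the true labels rather than by single flips.

Three statistical questions are not settled here. We assume $s\to\infty$ throughout. We do not determine the misclassification risk in the critical window around $\lambda=1$, although Theorem 2.3 covers exact recovery there. When both $m\gtrsim n$ and $s\gtrsim n$, we prove that the exponent is optimal but give no formula for it.

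Our results also make no claim about the computational gap conjectured in [5].

## Appendix A. Conventions

It suffices to prove each limit along a further subsequence of any given subsequence. We may therefore assume that $\rho$ is bounded away from zero (the *wide case*) or that $\rho\to0$ (the *thin case*). Other case distinctions are made in the same way. Unless a posterior distribution is involved, we condition on $y^\star$ and take $y^\star=\mathbf 1$ by symmetry.

A *competitor* is a vector $y\ne\pm y^\star$ with $t_y\le t$. Thus $p_n$ is the probability that a competitor exists. For a given $y$, write $a=\langle y,y^\star\rangle/n$ and $b=\sqrt{1-a^2}$.

In the wide case we call every $y$ *near*. In the thin case, $y$ is *near* if $\mathcal R(y,y^\star)\le\rho^2$, and *far* otherwise. Far vectors satisfy $b^{-m}\le\rho^{-m}=e^{o(n)}$.

The symbol $\Xi\geq1$ denotes a deterministic factor of the form $e^{o(m)+O(1)}$, which may change between occurrences. Let $\mathsf h$ be the binary entropy in nats. In the thin case there are at most $2e^{n\mathsf h(\rho^2)}=\Xi$ near vectors.

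We often use Hoeffding's inequality in the following form: for fixed $y'$, at most a fraction $2e^{-\delta^2n/2}$ of all $y$ satisfy $|\langle y,y'\rangle|\ge\delta n$.

Finally, put $\omega_n=e^{-n\sqrt s/2}$. For each fixed $C$, eventually $\omega_n\le(1+s)^{-Cn}$. Define
$$I_{\rm loc}=\tfrac m2\log(1+s/n),\qquad I_{\rm glob}=\tfrac m2J(\lambda).$$

## Appendix B. Proof of Lemma 2.1

Rotate $\mathbb R^n$ so that $y^\star=\sqrt n\,e_1$. The first row of $X$ becomes $x\sim N(\sqrt n\mu^\star,\Sigma^\star)$. The other rows contribute to $X^\top X$ an independent Wishart matrix $S$ with $n-1$ degrees of freedom. By the Sherman–Morrison formula, $t=1/(1+x^\top S^{-1}x)$. The ratio $x^\top\Sigma^{\star-1}x/x^\top S^{-1}x$ is $\chi^2_m$ and independent of $x$ [12, Theorem 3.2.12]. This proves part 1.

The law of $P$ and the law $\mathbb P_0$ are both invariant under orthogonal maps that fix $y^\star$. These maps act transitively on the projections with a given $t\in(0,1)$. So, given $t$, both laws equal the unique invariant one, which is (3).

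The density of $P$ is therefore the ratio of the two densities of $t$. Under $\mathbb P_0$, $t$ is $\mathrm{Beta}(m/2,d/2)$. Under the model it is a Poisson mixture of the laws $\mathrm{Beta}(m/2,d/2+j)$, $j\ge0$. The ratio is a power series in $1-t$ with positive coefficients, which proves part 3.

The posterior of $y^\star$ given $P$ is thus proportional to $\ell(t_y)$, and $\hat y$ is its mode. For $y\ne\pm y'$, the difference $t_y-t_{y'}$ is a nonzero analytic function of $P$. Hence ties have probability zero. ∎

We record a consequence of (3). Let $x=ay^\star/\sqrt n+bx'$, where $x$ and $x'$ are unit vectors and $x'\perp y^\star$. Then
$$\|Px\|=\|a\sqrt t\,e_1+bD\zeta\|,\qquad D=\mathrm{diag}(\sqrt{1-t},1,\dots,1).\tag{B.1}$$
Here $\zeta=(\langle u_j,x'\rangle)_{j=1}^m$ is independent of $(\xi,Y)$. It is distributed as the first $m$ coordinates of a uniform unit vector in $\mathbb R^{n-1}$. In particular, $y\neq\pm y^\star$ is a competitor if and only if
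$$\|D\zeta\|^2+2(a/b)\sqrt{t(1-t)}\,\zeta_1\le t.\tag{B.2}$$

## Appendix C. Near and far competitors

### C.1 Near competitors

**Lemma C.1.** *There is $s'\sim s$ such that, with $\phi(x)=\frac\rho2\log(1+s'x(1-x))$,*
$$\pi_k\le3e^{-n\phi(k/n)},\qquad1\le k\le n/2.\tag{C.1}$$
*If $1\le k_0\le n/2$ and $\log(en/k_0)=o(\rho s)$, then a near competitor with $\mathcal R(y,y^\star)\ge k_0/n$ exists with probability at most $3n\,e^{-(1-o(1))n\phi(k_0/n)}$.*

*Proof.* In (B.2), use $\|D\zeta\|^2\ge(1-t)\|\zeta\|^2$ and $t/(1-t)=\|\xi\|^2/Y$. By spherical symmetry of $\zeta$, we may replace $\|\xi\|\zeta_1$ by $\langle\xi,\zeta\rangle$. This gives
$$\pi_k\le\mathbb P\big(\|b\sqrt Y\zeta+a\xi\|\le\|\xi\|\big).$$

Let $s_1=s(1-s^{-1/4})^2$, so that $\mathbb P(Y<ns_1)\le\omega_n$ by Lemma G.1. Take an independent $\chi\sim\chi_{n-1}$. Then $g=\chi\zeta\sim N(0,I_m)$ and $\mathbb P(\chi^2\le n)\ge1/2$. The set $\{v:\|v+a\xi\|\le\|\xi\|\}$ is convex and contains $0$, so it is closed under shrinking. Therefore
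$$\pi_k\le\omega_n+2\,\mathbb P\big(\|b\sqrt{s_1}\,g+a\xi\|^2-\|\xi\|^2\le0\big).$$

The last quadratic form is a sum of $m$ independent copies of a form in two Gaussian variables. Its matrix $A$ has trace $b^2(s_1-1)$ and determinant $-b^2s_1$. For $\theta=(s_1-1)/(2s_1)$, the matrix $I+\theta A$ is positive definite. Chernoff's inequality bounds the probability by
$$\det(I+\theta A)^{-m/2}=\big(1+b^2(s_1-1)^2/(4s_1)\big)^{-m/2}.$$
Since $b^2=4x(1-x)$ for $x=k/n$, we obtain (C.1) with $s'=(s_1-1)^2/s_1$.

Next, $\mathsf h(x)=o(\phi(x))$ uniformly over near distances $x\ge k_0/n$. There are three cases.

- For $x\le1/s$, we have $\phi(x)\ge c\rho sx$ and $\mathsf h(x)\le x\log(en/k_0)$.
- For $x>1/s$ in the thin case, $\phi(x)\ge c\rho$ and $\mathsf h(x)\le\mathsf h(\rho^2)=o(\rho)$.
- For $x>1/s$ in the wide case, $\phi(x)\ge c$. Moreover, $\mathsf h(x)\to0$ for $x\le s^{-1/2}$, and $\phi(x)\to\infty$ for $x>s^{-1/2}$.

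Now sum $\binom nk\pi_k\le3e^{n\mathsf h(k/n)-n\phi(k/n)}$, using that $\phi$ increases on $[0,1/2]$. ∎

**Lemma C.2.** *Suppose that $I_{\rm loc}/\log n\to\infty$, and that $m=o(n)$ or $s=o(n)$. Then $\pi_1\ge e^{-(1+o(1))I_{\rm loc}}$.*

*Proof.* For $k=1$ we have $2a/b=(n-2)/\sqrt{n-1}$. The variable $Z=-\|\xi\|\zeta_1/\|\zeta\|$ is standard normal and independent of $\|\zeta\|$. Since $\|D\zeta\|\le\|\zeta\|$, inequality (B.2) holds whenever
$$Z\ge\|\zeta\|\,\frac{\sqrt{n-1}}{n-2}\,\frac{Y+\|\xi\|^2}{\sqrt Y}.$$
By Lemma G.1, $\pi_1\ge\mathbb E\bar\Phi(\sqrt{s''}\|\zeta\|)-2\omega_n$ for some $s''\sim s$.

Suppose $s=o(n)$, so that $I_{\rm loc}\sim\rho s/2$. Markov's inequality gives $\|\zeta\|^2\le(1+1/n)m/(n-1)$ with probability at least $1/(n+1)$. The claim follows.

Otherwise we may assume that $s\ge cn$ and $\rho\to0$. Put $v=1/(1+s/n)$, so that $s\rho v=m(1-v)$. Restricting to $\|\zeta\|^2\le v\rho$ and applying Lemma G.3(2) gives
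$$\pi_1\ge\Xi^{-1}(ve^{1-v})^{m/2}e^{-m(1-v)/2}-2\omega_n=\Xi^{-1}e^{-I_{\rm loc}}-2\omega_n.$$
Here $\log\Xi=o(I_{\rm loc})$, because $I_{\rm loc}\ge cm$ and $I_{\rm loc}\to\infty$. ∎

### C.2 Local analysis

The next lemma sharpens the local contraction argument of [5].

**Lemma C.3.** *Suppose that $s\le n^{1/5}$ and $\lambda\ge1/e$. There are binomial variables $B_+$ and $B_-$, independent of $t$, each with parameters $n$ and $(1+o(1))q$. Outside an event of probability at most $e^{-n^{1/3}}$, they satisfy the following.*

1. *At least $B_+$ single flips of $y^\star$ are competitors.*
2. *If there is no far competitor, then $n\mathcal R(\hat y,y^\star)\le(1+o(1))B_-$, with a deterministic $o(1)$.*

*Proof.* The assumption on $\lambda$ gives $\rho\ge1/\log s$. Set $k_0=\lceil n/s^3\rceil\ge n^{2/5}$ and $\eta=s^{-5/4}$.

*Step 1: localization.* By Lemma C.1, there is no near competitor at distance $k_0/n$ or more, except with probability $3ne^{-k_0}$.

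*Step 2: small submatrices.* Fix a unit vector $x$ with at most $k_0$ nonzero entries. In (B.1) we then have $a^2\le k_0/n$ and
$$\big|\|Px\|-\|\zeta\|\big|\le2|a|+|\zeta_1|.$$
Concentration on the sphere gives $\mathbb P(|\zeta_1|+|\|\zeta\|-\sqrt\rho|>u)\le Ce^{-cnu^2}$.

Take a $1/4$-net of the unit sphere on each support of size $k_0$, with at most $(9en/k_0)^{k_0}$ points in total. Apply a union bound with $u=C\sqrt{(k_0/n)\log(en/k_0)}=O(s^{-3/2}\sqrt{\log s})$. Except with probability $Ce^{-k_0}$,
$$\|P_{SS}-\rho I\|\le Cu\le\rho s^{-4/3}\qquad\text{for all }|S|\le k_0.\tag{C.2}$$

*Step 3: the entries of $P\mathbf 1$.* Write $u_1=(g-\bar g\mathbf 1)/\|g-\bar g\mathbf 1\|$, where $g\sim N(0,I_n)$ is independent of $t$ and $\bar g$ is the mean of its entries. By (3),
$$P\mathbf 1=t\mathbf 1+\sqrt{nt(1-t)}\,u_1.$$
Let $t_0=\rho/(1+s)$. By Gaussian concentration, $|t/t_0-1|$, $|\bar g|$ and $|\|g-\bar g\mathbf 1\|/\sqrt n-1|$ are all at most $\eta$, except with probability $Ce^{-cm\eta^2}$. Note that $m\eta^2\ge\sqrt n/\log n$.

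A direct computation gives $(\rho-t_0)/\sqrt{t_0(1-t_0)}=x_*$, and $x_*\to\infty$. Hence, for a suitable $C$,
$$g_i\ge(1+C\eta)x_*\ \Rightarrow\ (P\mathbf 1)_i\ge(1+\eta)\rho,\qquad (P\mathbf 1)_i\ge(1-\eta)\rho\ \Rightarrow\ g_i\ge(1-C\eta)x_*.$$
Define $B_\pm=|\{i:g_i\ge(1\pm C\eta)x_*\}|$. Since $\eta x_*^2\to0$, their success probabilities are $(1+o(1))q$. The exceptional events of Steps 1–3 have total probability at most $e^{-n^{1/3}}$.

*Step 4: counting errors.* Flipping coordinate $i$ of $\mathbf 1$ changes $\|P\mathbf 1\|^2$ by $4P_{ii}-4(P\mathbf 1)_i$. By (C.2), $P_{ii}<(1+\eta)\rho$. This proves part 1.

If there is no far competitor, Step 1 allows us to write $\pm\hat y=\mathbf 1-2\cdot\mathbf 1_S$ with $|S|\le k_0$. Flipping a coordinate $i\in S$ back cannot improve the objective. With $\Delta=P_{SS}-\rho I$, this says
$$(P\mathbf 1)_i\ge2(P\mathbf 1_S)_i-P_{ii}=\rho+2(\Delta\mathbf 1_S)_i-\Delta_{ii}.$$
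By (C.2), the vector $(2(\Delta\mathbf 1_S)_i-\Delta_{ii})_{i\in S}$ has norm at most $3\rho s^{-4/3}\sqrt{|S|}$. So at most $9s^{-1/6}|S|$ indices in $S$ have $(P\mathbf 1)_i<(1-\eta)\rho$. Therefore $(1-9s^{-1/6})|S|\le B_-$. ∎

### C.3 Far competitors

This subsection concerns the thin case.

**Lemma C.4 (First moment).** *If $t\le1/2$ and $y\ne\pm y^\star$, then*
$$\mathbb P(t_y\le u\mid t)\le Cb^{-m}F(u)\qquad\text{for all }u.\tag{C.3}$$
*For every $t$, a far competitor exists with conditional probability at most $C\min\{1,N(t)\}$.*

*Proof.* By (B.1), the event $t_y\le u$ places $\zeta$ in an ellipsoid. Its volume is $b^{-m}(1-t)^{-1/2}\ge1$ times that of the ball of radius $\sqrt u$.

The density of $\zeta$ is a nonincreasing function of the norm (Lemma G.2). So the ellipsoid is no more likely than the centered ball of the same volume. That ball has probability at most $b^{-m}(1-t)^{-1/2}\mathbb P(\|\zeta\|^2\le u)$. Lemma G.3(3) now gives (C.3).

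For $|a|\le1/2$ we have $b^{-m}\le e^{ma^2}$. For uniform $y$, sub-Gaussianity gives $\mathbb Ee^{ma^2}\le(1-2\rho)^{-1/2}$. Hence
$$2^{-n}\sum_{y\text{ far}}b^{-m}\le(1-2\rho)^{-1/2}+2e^{-n/8}\rho^{-m}\le C.$$
A union bound proves the second claim for $t\le1/2$. For $t>1/2$ it is trivial, since $N(t)\ge1$. ∎

**Lemma C.5 (Joint probabilities).** *Fix $j$. Let $y^\star,y^1,\dots,y^j$ be linearly independent, with Gram matrix $n\Lambda$. Along any sequence of values $t=o(\rho)$,*
$$\mathbb P(\max_it_{y^i}\le t\mid t)\le(1+o(1))\,e^{C_jnt}\det(\Lambda)^{-m/2}F(t)^j.$$
*If $\Lambda\succeq I/2$, this probability is at least $(1-o(1))e^{-C_jnt}F(t)^j$. Both bounds are uniform in the vectors.*

*Proof.* Let $\Lambda'$ be the Schur complement of the first diagonal entry of $\Lambda$, so that $\det\Lambda'=\det\Lambda$. Let $a_i=\langle y^i,y^\star\rangle/n$. By (3), the $t_{y^i}$ are distributed as the squared column norms of
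$$\sqrt t\,e_1(a_1,\dots,a_j)+DW\Lambda'^{1/2},$$
with $W$ as in Lemma G.2. The event therefore places $W$ in a set of volume
$$\det(\Lambda)^{-m/2}(1-t)^{-j/2}(V_mt^{m/2})^j,$$
where $V_m$ is the volume of the unit ball of $\mathbb R^m$.

The density of $W$ is at most $\kappa_j\sim\kappa^j$. If $\Lambda\succeq I/2$, then $\|W\|_{\rm F}^2\le C_jt$ on this set, so the density there is at least $\kappa_je^{-C_jnt}$. Conclude with (G.1) and $\det\Lambda\le1$. ∎

**Lemma C.6 (Second moment).** *Along any sequence of values $t=o(\rho)$, a far competitor exists with conditional probability at least $\Xi^{-1}\min\{1,N(t)\}$.*

*Proof.* Let $\delta=\rho^{1/4}$. At least half of all vectors have $|a|\le\delta$. From these, greedily select a set $\mathcal C$ with pairwise distances $\mathcal R>\rho^2$. Then $|\mathcal C|\ge2^n/\Xi$. Let $M$ count the competitors in $\mathcal C$. Since $nt=o(m)$, Lemma C.5 gives $\mathbb E[M\mid t]\ge N(t)/\Xi$.

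Consider distinct $y,y'\in\mathcal C$. If $|\langle y,y'\rangle|\le\delta n$, then $\det(\Lambda)^{-m/2}\le\Xi$.

In general, let $f_1\ge\dots\ge f_4$ be the frequencies of the four patterns $(y_i,y_i')$. Any two of them sum to at least $\rho^2$, because such a sum is the rate of agreement or disagreement between two of $y^\star,y,y'$. The Cauchy–Binet formula gives
$$\det\Lambda=16\sum_{i<k<l}f_if_kf_l\ge16\cdot\tfrac14\cdot(\rho^2/2)^2=\rho^4.$$
The pairs with $|\langle y,y'\rangle|>\delta n$ form at most a fraction $2e^{-n\sqrt\rho/2}$ of all pairs of sign vectors. Also, $e^{-n\sqrt\rho/2}\rho^{-2m}\le1$ eventually.

Thus $\mathbb E[M^2\mid t]\le\mathbb E[M\mid t]+\Xi N(t)^2$. The bound $\mathbb P(M>0\mid t)\ge\mathbb E[M\mid t]^2/\mathbb E[M^2\mid t]$ finishes the proof. ∎

**Lemma C.7.** *If $\lambda\ge1+\varepsilon$ and $\lambda^m\to\infty$, then $I_{\rm glob}\to\infty$, and a far competitor exists with probability $e^{-(1+o(1))I_{\rm glob}}$.*

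*Proof.* We have $c_\varepsilon\log\lambda\le J(\lambda)\le\log s$. So $I_{\rm glob}\to\infty$, $\log\Xi=o(I_{\rm glob})$, and $\omega_n$ is negligible. Put $V=\|\xi\|^2/m$. By Lemma G.1, $t/t_*=(1+o(1))V/\lambda$ except with probability $2\omega_n$.

For the upper bound, let $\theta=\min\{\lambda-1,1\}$. Lemmas C.4 and G.3(1) bound the probability by $\Xi\,\mathbb E(V/\lambda)^{\theta m/2}+2\omega_n$. From $V\le(1+\theta)e^{V/(1+\theta)-1}$ and the $\chi^2$ moment generating function,
$$\mathbb E(V/\lambda)^{\theta m/2}\le\big[(1+\theta)^{1+\theta}(e\lambda)^{-\theta}\big]^{m/2}=e^{-I_{\rm glob}}.$$

For the lower bound, let $v=\min\{\lambda,2\}$. By Stirling's formula, the event $V\in[v,v+1/m]$ has probability at least $\Xi^{-1}(ve^{1-v})^{m/2}$. On its intersection with the event of Lemma G.1 we have $t=o(\rho)$, so Lemma G.3(2) gives $N(t)\ge\Xi^{-1}(v/\lambda)^{m/2}$. Now apply Lemma C.6 and the identity $v^2e^{1-v}/\lambda=e^{-J(\lambda)}$. ∎

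## Appendix D. Proof of Theorem 2.2

By Corollary 3.2, we may replace $R_n^*$ by $\bar R_n$.

### D.1 Below the threshold

Since $\lambda\le1$ and $s\to\infty$, we are in the thin case. The hypotheses give $\Xi\lambda^{cm}\to0$ for every fixed $c>0$.

With $y^\star$ uniform, the marginal density of $P$ relative to $\mathbb P_0$ is $Z=2^{-n}\sum_y\ell(t_y)$. Hence $\mathbb P(Z\le z)\le z$ for all $z>0$.

Fix $\delta>0$. Let $Z_{\rm near}$ be the part of $Z$ that comes from near vectors, and $Z_{\rm far}$ the part that comes from far vectors with $|a|\ge\delta$. We show that both tend to zero in probability.

Since $\ell$ is decreasing and $\int\ell\,dF=1$, inequality (C.3) gives $\mathbb E[\ell(t_y)\mid t]\le Cb^{-m}$ for $t\le1/2$. Therefore
$$\mathbb E[Z_{\rm far}\mathbf 1_{\{t\le1/2\}}]\le C\rho^{-m}e^{-\delta^2n/2}\to0,\qquad\text{while}\qquad\mathbb P(t>1/2)\to0.$$

For the near vectors, set $u=\sqrt\lambda\,\rho/s=t_*/\sqrt\lambda$. The events $\{t_y\le u\}$ all have the same $\mathbb P_0$-probability, and the density $\ell(t)$ is largest on $\{t\le u\}$. Using Lemma G.1 and Chernoff's inequality, we get
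$$\mathbb P(t_y\le u)\le\mathbb P(t\le u)\le\Xi\big(\sqrt\lambda\,e^{1-\sqrt\lambda}\big)^{m/2}+2\omega_n\le\Xi\lambda^{c_\varepsilon m}+2\omega_n.$$
There are at most $\Xi$ near vectors, so with probability $1-o(1)$ they all have $t_y>u$. Monotonicity gives $\ell(u)F(u)\le1$. On that event, Lemma G.3(2) yields
$$Z_{\rm near}\le\Xi/N(u)\le\Xi\lambda^{m/4}\to0.$$

It follows that the posterior mass of $\{|a|\ge\delta\}$ tends to zero in probability. A posterior sample $y'$ thus satisfies $\mathbb E\langle y',y^\star\rangle^2=o(n^2)$. With $M=\mathbb E[y^\star y^{\star\top}\mid P]$, this says $\mathbb E\|M\|_{\rm F}^2=o(n^2)$. Every $\tilde y=\varphi(P)$ then obeys
$$\mathbb E\langle\tilde y,y^\star\rangle^2=\mathbb E\,\tilde y^\top M\tilde y\le n\,\mathbb E\|M\|_{\rm F}=o(n^2).$$
Since $\mathcal R(\tilde y,y^\star)=\frac12-|\langle\tilde y,y^\star\rangle|/(2n)$, part 1 follows.

### D.2 Above the threshold: weak signal

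Suppose $s\le n^{1/5}$. Then $m\ge n/\log n$ and $q\ge e^{-n^{1/5}}$ eventually. By Lemma C.7, a far competitor exists with probability at most $e^{-c_\varepsilon m}=o(q)$.

Lemma C.3 now gives $R_n\le(1+o(1))q$ and $\pi_1\ge(1-o(1))q$. By Corollary 3.2, $R_n\sim\bar R_n\sim q$. This proves part 3.

It also proves part 2 in this range, since $-\log q\sim\rho s/2\sim I_{\rm loc}=o(I_{\rm glob})$.

### D.3 Above the threshold: strong signal

Suppose $s>n^{1/5}$. We first observe that
$$s>n^{1/5}\ \text{ and }\ \lambda\ge1/e\quad\Longrightarrow\quad I_{\rm loc}/\log n\to\infty.\tag{D.1}$$
Indeed, if $m\ge n/\log^2n$, then $I_{\rm loc}\ge cn^{1/5}/\log^2n$. Otherwise $s/n\ge2^{n/m}$, and so $I_{\rm loc}\ge cn$.

Since $\rho s\ge2I_{\rm loc}$, Lemma C.1 applies with $k_0=1$. Thus
$$\mathbb P(\text{a near competitor exists})\le e^{-(1-o(1))I_{\rm loc}}.\tag{D.2}$$

Let $I_n=\min\{I_{\rm loc},I_{\rm glob}\}$. By (D.2) and Lemma C.7, $p_n\le e^{-(1-o(1))I_n}\to0$.

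If $m=o(n)$, Lemmas C.2 and C.7 give the matching bound $p_n\ge e^{-(1+o(1))I_n}$. In the wide case with $s=o(n)$ we have $I_n=I_{\rm loc}$, and Lemma C.2 alone gives the same bound.

It remains to show that $\log\bar R_n\sim\log R_n\sim\log p_n$. By the optimality in Lemma 2.1,
$$p_n/n\le\bar R_n\le R_n\le p_n.$$
This suffices when $I_n/\log n\to\infty$.

Otherwise we may assume that $I_n=O(\log n)$. By (D.1), $I_n=I_{\rm glob}$. Hence $m=O(\log n)$ and $p_n\ge n^{-O(1)}$. By (C.1) and $s'\ge4^{n/m}$, a competitor within distance $1/4$ of $y^\star$ exists with probability at most
$$3e^{n\mathsf h(1/4)}2^{-n}(2n)^{m/2}\le e^{-cn}.$$

Let $\tilde y$ attain $\bar R_n$, and refine it by minimizing $t_y$ over $\{y:\mathcal R(y,\tilde y)\le1/8\}$. The result is $\pm y^\star$ unless $\mathcal R(\tilde y,y^\star)>1/8$ or such a competitor exists. By Lemma 2.1 and Markov's inequality, $p_n\le8\bar R_n+e^{-cn}$. So $\bar R_n\ge p_n/9$ eventually, which completes part 2. ∎

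## Appendix E. Proofs of Theorem 2.3 and Corollary 2.4

Corollary 3.2 gives $p_n\sim p_n^*$. Let $\mathcal S=\{\hat y=\pm y^\star\}$. Fix $K>1$ and define $u$ by $N(u)=K$. By symmetry, $\mathbb P_0(\mathcal S)=2^{1-n}$. Since $\ell$ is decreasing and $\ell(u)F(u)\le1$,
$$\mathbb P(\mathcal S,\ N(t)\ge K)\le2^{1-n}\ell(u)\le1/K.\tag{E.1}$$
In the other direction, Lemma C.4 gives
$$\mathbb P(\text{a far competitor exists},\ N(t)\le1/K)\le C/K.\tag{E.2}$$

### E.1 Growing $m$

Suppose $m\to\infty$. Then $\lambda t/t_*\to1$ in probability. By Lemma G.3(1)–(2), in probability,
$$N(t)\to0\ \text{ if }\lambda\ge1+\varepsilon,\qquad N(t)\to\infty\ \text{ if }\lambda\le1-\varepsilon.\tag{E.3}$$
If $\lambda<1/e$, then (E.1) and (E.3) show that both $\mathbb P(\mathcal S)$ and $\Psi$ tend to zero. So assume $\lambda\ge1/e$.

We claim that $\mathbb P(1/K<N(t)<K)\to0$. In the wide case $\lambda\to\infty$, and (E.3) applies.

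In the thin case, $t\le\rho/4$ with probability $1-o(1)$. By Lemma G.3(4), the event in question then confines
$$\log\frac t{1-t}=\log\|\xi\|^2-\log Y$$
to an interval of length $O(m^{-1}\log K)$. The density of $\log\|\xi\|^2$ is $O(\sqrt m)$, and $Y$ is independent of $\xi$. This proves the claim.

Put $\mathcal A=\{N(t)\le1\}$. Letting $K\to\infty$ in the claim, (E.1) and (E.2), we get
$$\Psi=\mathbb P(\mathcal A)+o(1),\qquad\mathbb P(\mathcal S\cap\mathcal A^c)\to0,\qquad\mathbb P(\mathcal A,\ \text{a far competitor exists})\to0.$$

If $s>n^{1/5}$, then (D.2) excludes near competitors with probability $1-o(1)$. Also $nq\to0$, by (D.1) and $x_*^2\ge\rho s-1$. So $\mathbb P(\mathcal S)=e^{-nq}\Psi+o(1)$.

If $s\le n^{1/5}$, Lemma C.3 gives
$$\mathbb P(\mathcal A)\mathbb P(B_-=0)-o(1)\le\mathbb P(\mathcal S)\le\mathbb P(\mathcal A)\mathbb P(B_+=0)+o(1).$$
Since $q\to0$, we have $\mathbb P(B_\pm=0)=e^{-nq}+o(1)$, as required.

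### E.2 Fixed $m$

Now $n\rho^2<1$, so every competitor is far. Moreover, $e^{-nq}\Psi=\Psi+o(1)$. Indeed, $nq\to0$ if $\lambda$ is bounded below, and $\Psi\to0$ if $\lambda\to0$, by Lemmas G.1 and G.3(2).

In view of (E.1) and (E.2), it suffices to prove that $\mathbb P(\mathcal S\mid t)\to e^{-\nu}$ along values of $t$ with $N(t)\to\nu\in(0,\infty)$. Such $t$ are exponentially small, so $nt\to0$.

Let $M$ count the competitors up to sign. Its $j$-th conditional factorial moment is
$$2^{-j}\sum\mathbb P(\max_it_{y^i}\le t\mid t),$$
where the sum is over tuples for which $y^\star,y^1,\dots,y^j$ are distinct up to sign. We split the tuples into three classes and use Lemma C.5.

*Nearly orthogonal tuples.* There are $(1-o(1))2^{nj}$ tuples whose off-diagonal entries of $\Lambda$ are all at most $n^{-1/4}$ in absolute value. Each has probability $(1+o(1))F(t)^j$. Together they contribute $\nu^j+o(1)$.

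*Other linearly independent tuples.* These number $O(e^{-\sqrt n/2}2^{nj})$. Since $n\Lambda$ is a nonsingular integer matrix, $\det\Lambda\ge n^{-j-1}$. Each therefore has probability at most $n^{O(1)}2^{-nj}$, and together they contribute $o(1)$.

*Linearly dependent tuples.* Suppose that the matrix $(\mathbf 1,y^1,\dots,y^j)$ has rank $r+1$, with $r<j$. Choose a column basis containing $\mathbf 1$. Each row is determined by its $r$ signs in the other basis columns.

If all $2^r$ sign patterns occurred, each remaining column would define an affine function from $\{\pm1\}^r$ to $\{\pm1\}$. Such a function is a constant or a signed coordinate, which contradicts distinctness. So the matrix has at most $2^r-1$ distinct rows, and there are $O((2^r-1)^n)$ such tuples. Applying Lemma C.5 to the basis bounds each probability by $n^{O(1)}2^{-nr}$. These tuples contribute $o(1)$.

Thus $M$ converges in distribution to $\mathrm{Poisson}(\nu)$. This proves Theorem 2.3. ∎

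### E.3 Proof of Corollary 2.4

We have $\rho s-1\le x_*^2\le\rho s$. So $nq\to0$ if $\rho s\ge2(1+\varepsilon)\log n$, and $nq\to\infty$ if $\rho s\le2(1-\varepsilon)\log n$. Together with (E.3), this proves part 1.

In part 2, $nq\to0$ and $nst\to\chi^2_m$ in distribution. By (G.1), $F(u)\sim(nu/2)^{m/2}/\Gamma(m/2+1)$ when $nu\to0$. Bounded convergence gives the stated limit of $\Psi$. ∎

## Appendix F. Proofs of Section 3

### F.1 Proof of Theorem 3.1

The first inequality holds because the law of $(y^\star,P)$ depends only on $(n,d,s)$. For the second we construct a prior.

Let $d'=d-1$ and $w=y^\star+s^{-1/2}z$. Here $z\in\mathbb R^n$ and $G\in\mathbb R^{n\times d'}$ are standard Gaussian, and $y^\star,z,G$ are independent. For every invertible $A$, the matrix $(G,w)A$ follows Model (1) with signal-to-noise ratio $s$.

Independently, let $K$ be the top $d'\times d'$ block of a uniform orthonormal $d'$-frame in $\mathbb R^{n-1}$. Let $K=OB$ be its QR decomposition, with $B$ upper triangular. Almost surely $B$ is invertible and $\|B\|\le1$. We can therefore draw
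$$v\mid B\sim N\big(0,(BB^\top)^{-1}-I\big).$$
Set $r_0^2=n+(n-1)/s$ and
$$X_0=(G+wv^\top/r_0,\ w),\qquad X=X_0T,$$
where $T$ is an independent invertible upper triangular matrix. The law of $(v,T)$ defines the prior. If $d=1$, then $v$ is absent and Steps 2–4 are unnecessary.

**Step 1: reduction to a flag.** Let $\mathcal F$ be the flag whose $j$-th subspace is spanned by the first $j$ columns of $X_0$. Write $X_0=QT_0$, where $Q$ is a measurable function of $\mathcal F$ and $T_0$ is upper triangular.

The triangular group is solvable, hence amenable. By Reiter's property [1], there are laws $\nu_k$ on it with the following feature: for $T\sim\nu_k$ and each fixed $T_0$, the total variation distance between $T_0T$ and $T$ tends to zero as $k\to\infty$.

By dominated convergence, the Bayes risks of $\varphi(X)$ and $\varphi(QT)$ differ by a quantity that vanishes as $k\to\infty$. So the minimax risk is at least the Bayes risk of estimating $y^\star$ from $\mathcal F$.

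**Step 2: the flag is uniform if $r_0$ is replaced by $\|w\|$.** Let $\bar w=w/\|w\|$ and decompose $G=\bar wh^\top+UM$. Here $h=G^\top\bar w$, and $U$ is a uniformly chosen orthonormal basis of the range of $G-\bar wh^\top$.

Given $w$, the elements $h,U,M$ are independent. We have $h\sim N(0,I)$, and $U$ is a uniform frame in $w^\perp$. The law of the square matrix $M$ does not depend on $w$, and it is invariant under left and right orthogonal multiplication.

In the basis $(\bar w,U)$ of $\mathrm{Range}(X)$, the first $d'$ columns of $X_0$ form the matrix
$$\begin{pmatrix}(h+\alpha v)^\top\\ M\end{pmatrix},\qquad\alpha=\|w\|/r_0.\tag{F.1}$$

Replace $\alpha$ by $1$, and then multiply on the right by $B$. This multiplication preserves the flag. Given $(B,M)$, the vector $B^\top(h+v)$ is standard normal. We claim that $MB$ is a standard Gaussian matrix.

A uniform frame times an independent copy of $M$ is standard Gaussian, so its top block $KM$ is too. Both $K$ and $M$ are left and right orthogonally invariant. By the singular value decomposition, each has the same law as its transpose. Hence
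$$MB=MO^\top K\overset d=MK\overset d=M^\top K^\top=(KM)^\top,$$
which proves the claim.

So, with $\alpha$ replaced by $1$, the flag of (F.1) is that of a standard Gaussian matrix. Given $(y^\star,\bar w,U)$, it is uniform among the flags of $\mathrm{Range}(X)$.

**Step 3: the effect of $\alpha$.** Given $B$ and $\alpha$, the Gaussian vectors $h+\alpha v$ and $h+v$ have commuting covariances. The ratios of corresponding eigenvalues lie between $1$ and $\alpha^2$. Their total variation distance is therefore at most
$$C\sqrt n\,|\alpha-1|\le C\big|\|w\|-r_0\big|.$$
This follows from Pinsker's inequality when $|\alpha-1|\le1/2$, and it is trivial otherwise.

Let $\theta$ be the angle between $w$ and $y^\star$, and define $\theta_0$ by $\cos\theta_0=\sqrt n/r_0$. Given $(y^\star,\bar w,U)$, the norm $r=\|w\|$ has density proportional to $e^{-\psi(r)}$, where
$$\psi'(r)=s(r-\sqrt n\cos\theta)-\frac{n-1}r,\qquad\psi''\ge s,\qquad\psi'(r_0)=s\sqrt n(\cos\theta_0-\cos\theta).$$
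Let $\Delta^2$ be the conditional mean of $(r-r_0)^2$. Integration by parts shows that $(r-r_0)\psi'(r)$ has conditional mean $1$. So $s\Delta^2\le1+|\psi'(r_0)|\Delta$, which implies
$$\Delta\le s^{-1/2}+\sqrt n\,|\cos\theta-\cos\theta_0|.$$

The component of $w$ along $y^\star$ is $\sqrt n+s^{-1/2}N(0,1)$. The orthogonal component has norm $s^{-1/2}\chi_{n-1}$. Except with probability $4e^{-2s}$, this pair lies within distance $4$ of $(r_0\cos\theta_0,r_0\sin\theta_0)$. Thus the event $\mathcal G=\{|\theta-\theta_0|\le7/\sqrt n\}$, which depends only on $(y^\star,\bar w)$, has probability at least $1-4e^{-2s}$. Since $\sin\theta_0\le s^{-1/2}$, on $\mathcal G$ we have $\Delta\le C(s^{-1/2}+n^{-1/2})$.

On $\mathcal G^c$, replace $\mathcal F$ by a uniform flag of $\mathrm{Range}(X)$. This changes any risk by at most $4e^{-2s}$, and it preserves the law of $(y^\star,P)$. Afterwards, the conditional law $\nu_y$ of $\mathcal F$ given $P$ and $y^\star=y$ is within total variation distance $\delta=C(s^{-1/2}+n^{-1/2})$ of the uniform law $\nu$.

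**Step 4: a multiplicative comparison.** Fix $P$, and let $\varpi_y$ be the posterior of $y^\star$ given $P$. Let $f(y')=\sum_y\varpi_yL(y',y)$, with minimum $f_0$ attained at $y_0$. Put $A_y=\min\{1,d\nu_y/d\nu\}$, using the absolutely continuous part of $\nu_y$. Then $\int(1-A_y)\,d\nu\le\delta$.

For every $y'$, the triangle inequality gives $L(y',y_0)\le f(y')+f_0\le2f(y')$. Hence $L(y',y)\le2f(y')+L(y_0,y)$. With $E=\sum_y\varpi_y(1-A_y)$, it follows that
$$\sum_y\varpi_yA_yL(y',y)\ge(1-2E)f_0-\sum_y\varpi_y(1-A_y)L(y_0,y).$$
For $E\le1/2$ this uses $f(y')\ge f_0$. For $E>1/2$ the right side is nonpositive.

Take $y'=\varphi(\mathcal F)$ and integrate against $\nu$. The left side is at most the conditional risk of $\varphi$, and the right side is at least $(1-3\delta)f_0$. Since $\mathbb Ef_0=\bar r$, the theorem follows. ∎

### F.2 Proof of Corollary 3.2

By Lemma 2.1, the best estimator of $y_i^\star$ from $P$ and the other labels has error probability $\pi_1$. It cannot beat the Bayes classifier with known parameters, so $\pi_1\ge\bar\Phi(\sqrt s)$.

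Let $\tilde y$ attain $\bar R_n$. Put $a_i=\tilde y_iy_i^\star$ and $A=\sum_ia_i$, and let $\psi(x)$ be $x/\sqrt n$ clipped to $[-1,1]$. Draw a sign $\sigma_i$ with conditional mean $\psi(A-a_i)$. Then $\sigma_i\tilde y_i$ estimates $y_i^\star$ from $P$ and the other labels. Averaging over $i$ gives
$$\pi_1\le\mathbb E\Big[\frac12-\frac1{2n}\sum_ia_i\psi(A-a_i)\Big].$$

If $|A|\ge\sqrt n+1$, the bracket equals $\mathcal R(\tilde y,y^\star)$. Otherwise the bracket is at most $\frac12+\frac1{2\sqrt n}$, while $\mathcal R(\tilde y,y^\star)\ge\frac12-\frac1{\sqrt n}$. Hence $\pi_1\le(1+O(n^{-1/2}))\bar R_n$.

Therefore $p_n\ge\bar R_n\ge(1-o(1))\bar\Phi(\sqrt s)\gg e^{-2s}$. Apply Theorem 3.1 with $L=\mathcal R$ and with $L=\mathbf 1\{\mathcal R>0\}$. ∎

## Appendix G. Technical lemmas

**Lemma G.1.** *Each of the inequalities*
$$\sqrt Y\ge(1-s^{-1/4})\sqrt{ns},\qquad\sqrt{Y+\|\xi\|^2}\le(1+2s^{-1/4})\sqrt{ns}$$
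*fails with probability at most $\omega_n$. When both hold, $t=(1+O(s^{-1/4}))\|\xi\|^2/(ns)$.*

*Proof.* We have $\sqrt Y\ge\sqrt{ns}+N(0,1)$ and $\sqrt{Y+\|\xi\|^2}\le\sqrt{ns}+\chi_n$. Apply Gaussian concentration with deviation $\sqrt n\,s^{1/4}$. ∎

**Lemma G.2** ([7, Chapter 7]). *Let $W$ be the $m\times j$ corner of a uniform orthogonal matrix of order $n-1$, with $j\le d-1$. On $\{\|W\|<1\}$, it has density*
$$\kappa_j\det(I-W^\top W)^{(d-j-2)/2},\qquad\kappa_j=\prod_{i=1}^j\frac{\Gamma((n-i)/2)}{\pi^{m/2}\,\Gamma((d-i)/2)}.$$

Put $\kappa=\Gamma(n/2)/(\pi^{m/2}\Gamma(d/2))$. In the thin case, Stirling's formula gives $\kappa_j\sim\kappa^j$ for fixed $j$. Moreover, $F(u)$ is the integral of $\kappa(1-\|x\|^2)^{(d-2)/2}$ over the ball $\|x\|^2\le u$ in $\mathbb R^m$. For $d\ge2$ it follows that
$$(1-u)^{n/2}\,\kappa V_mu^{m/2}\le F(u)\le\kappa V_mu^{m/2}.\tag{G.1}$$

**Lemma G.3.** *Let $F_1$ be the distribution function of $\|\zeta\|^2$. Part 1 below always holds, and parts 2–4 hold in the thin case for large $n$.*

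1. *$N(u)\le(u/t_*)^{m/2}$.*
2. *Uniformly in $v\in(0,1]$, both $F(v\rho)$ and $F_1(v\rho)$ are at least $\Xi^{-1}(ve^{1-v})^{m/2}$. In particular, $N(u)\ge\Xi^{-1}(u/t_*)^{m/2}$ for $u=o(\rho)$.*
3. *$F_1\le CF$.*
4. *$F(\beta u)\ge\beta^{m/3}F(u)$ if $\beta\ge1$ and $\beta u\le\rho/4$.*

*Proof.* (1) A $\mathrm{Beta}(m/2,d/2)$ variable times an independent $\chi_n^2$ is $\chi_m^2$, and $\mathbb P(\chi_n^2\le n)\ge1/2$. So $F(u)\le2\mathbb P(\chi_m^2\le nu)\le2(eu/\rho)^{m/2}$.

(2) Stirling's formula gives $\kappa V_m\ge\Xi^{-1}(e/\rho)^{m/2}$. Also, $(1-v\rho)^{n/2}\ge\Xi^{-1}e^{-vm/2}$. Apply (G.1), which also holds for $F_1$ with $\kappa_1$ in place of $\kappa$.

(3) On $[0,1/2]$, the ratio of the two densities is $(\kappa_1/\kappa)(1-u)^{-1/2}\le C$. For $u>1/2$, Markov's inequality gives $F(u)\ge1/2$.

(4) In the Beta integral for $F(\beta u)$, substitute $x\mapsto\beta x$. This multiplies the integrand for $F(u)$ by $\beta^{m/2}\big(\frac{1-\beta x}{1-x}\big)^{d/2-1}$. Since $\beta x\le\rho/4$, we have $\log\frac{1-x}{1-\beta x}\le\frac\rho3\log\beta$. The factor is thus at least $\beta^{m/3}$. ∎
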